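# A Short Proof of Asymptotic Normality in Generalized Partially Linear Single-Index Models

Claude

*Autonomous unpublished manuscript*

In a generalized partially linear single-index model, a known transformation of the mean response equals $\eta_0(\alpha_0^\top X)+\beta_0^\top Z$, with $\eta_0$ unknown. Carroll, Fan, Gijbels & Wand stated that the fully iterated local linear quasilikelihood estimate of $(\alpha_0,\beta_0)$, computed in a shrinking neighborhood of the true value, is asymptotically normal. We prove this from one inequality for the maximum of finitely many averages, without differentiating the fitted curve. We assume bounded covariates, four moments, a smooth concave quasilikelihood, two continuous derivatives of $\eta_0$, a Lipschitz kernel, and a regular, nondegenerate design. The bandwidth must satisfy $nh^6\to0$ and $nh^3/\log^2n\to\infty$. An example shows that the conclusion can fail when $nh^3\to0$.

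KEY WORDS: Asymptotic Theory; Decoupling; Local Linear Regression; Profile Likelihood; Quasilikelihood; Single-Index Models.

## 1 INTRODUCTION

### 1.1 Motivation

Suppose that the logit of a disease probability is an unknown function of a risk score $\alpha_0^\top X$, shifted by an effect $\beta_0Z$ of smoking. Carroll, Fan, Gijbels & Wand (1995), henceforth CFGW, fitted such a model to the Framingham data. Their standard errors rest on their main result, Theorem 5, which gives the limit distribution of the fully iterated estimate of $(\alpha_0,\beta_0)$. (We use the numbering of their 1995 manuscript.)

The difficulty is that the fitted curve is defined implicitly and must be recomputed for every $\alpha$. The usual argument expands the score equations, and so needs derivatives of this curve. We compare values of the criterion instead. The nonlinear part of the fit then enters only through Lipschitz bounds, and a counting argument disposes of it. What remains is a deterministic projection and an explicit quadratic form in the errors.

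### 1.2 The Models

Let $(X_i,Z_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Z,Y)$, where $X\in\mathbb R^p$ has support $D$ and $Z\in\mathbb R^q$. For known functions $g$ and $V$,

$$E(Y|X,Z)=g^{-1}(m),\quad \operatorname{var}(Y|X,Z)=\sigma^2V\{g^{-1}(m)\},\quad m=\eta_0(\alpha_0^\top X)+\beta_0^\top Z,\tag{1}$$

with $|\alpha_0|=1$. The quasilikelihood satisfies $\partial Q(\mu,y)/\partial\mu=(y-\mu)/V(\mu)$. We absorb $\sigma^2$ into $V$, which changes none of the estimates.

Härdle, Hall & Ichimura (1993) treat least squares without $Z$, and Severini & Wong (1992) identify the orthogonality that makes profiling work. CFGW outline a proof for their one-step estimate and sketch the fully iterated case.

Two later results are closest to ours. Liang, Liu, Li & Tsai (2010) treat profile least squares with three derivatives of $\eta_0$ and a kernel with a Lipschitz second derivative. With four moments, they require $nh^4/\log n\to\infty$ and $nh^8\to0$. Cui, Härdle & Zhu (2011) treat quasilikelihood without $Z$, for $nh^4\to\infty$ and $nh^6\to0$, by studying the derivative of the fit with respect to the index. For more general criteria see Delecroix, Hristache & Patilea (2006) and Ichimura & Lee (2010). For a spline estimate in model (1) see Wang & Cao (2018).

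### 1.3 Outline

Section 2 defines the estimate. Sections 3 and 4 state the results for the nonparametric and parametric parts, the main one being Theorem 2. Section 5 discusses the method and its sources. The conditions and proofs are in the appendix (Section 6).

## 2 MAXIMUM QUASILIKELIHOOD

### 2.1 The Fully Iterated Estimate

Write $\theta=(\alpha,\beta)$ and $\ell(x,y)=Q\{g^{-1}(x),y\}$. Given a kernel $K$ and a bandwidth $h$, let $\widehat\eta(u;\theta)=\widehat a$, where $(\widehat a,\widehat b)$ maximizes

$$\sum_{i=1}^n\ell\{a+b(\alpha^\top X_i-u)+\beta^\top Z_i,Y_i\}\,K\{(\alpha^\top X_i-u)/h\}.\tag{2}$$

The fully iterated estimate $\widehat\theta$, defined by equation (11) of CFGW, is any maximizer of

$$L(\theta)=n^{-1}\sum_{i=1}^n\ell\{\widehat\eta(\alpha^\top X_i;\theta)+\beta^\top Z_i,Y_i\}.\tag{3}$$

As in CFGW, the maximum is taken over a consistent neighborhood. We write it as

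$$\Theta_n=\{\theta:|\alpha|=1,\ |\theta-\theta_0|\le\delta_n\},\qquad \delta_n\to0,\quad n^{1/2}\delta_n\to\infty.$$

### 2.2 Notation

The sample average is $\mathbb P_n$, and $P$ is expectation over a new observation with the sample held fixed. Constants $c,C>0$ may change from line to line.

Put $q_j=\partial^j\ell/\partial x^j$, $\epsilon=q_1(m,Y)$ and $\rho=\{(g^{-1})'(m)\}^2/V\{g^{-1}(m)\}$. Then

$$E(\epsilon|X,Z)=0,\qquad E(\epsilon^2|X,Z)=-E\{q_2(m,Y)|X,Z\}=\rho.$$

With $U=\alpha_0^\top X$, define

$$\Lambda=\begin{pmatrix}\eta_0'(U)X\\ Z\end{pmatrix},\quad \bar\Lambda(U)=\frac{E(\rho\Lambda|U)}{E(\rho|U)},\quad \psi=\Lambda-\bar\Lambda(U),\quad \mathbf Q=E(\rho\psi\psi^\top).\tag{4}$$

Since $E(\rho\psi|U)=0$, we have $\mathbf Q=E(\rho\Lambda\Lambda^\top)-E(\rho\Lambda\bar\Lambda^\top)$, the matrix in Theorem 5 of CFGW. Finally, put

$$\delta=\theta-\theta_0,\quad r=\Big(\frac{\log n}{nh}\Big)^{1/2},\quad s_0=h^2+r,\quad s=s_0+|\delta|,\quad \tau=n^{-1/2}+|\delta|.$$

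## 3 DISTRIBUTION THEORY: NONPARAMETRIC PART

Let $w=(u,\theta)$ range over $\theta\in\Theta_n$ and $u\in\alpha^\top D$. Define

$$T=(\alpha^\top X-u)/h,\qquad v=(1,T)^\top,\qquad t_w=\eta_0(u)+\eta_0'(u)hT+\beta^\top Z-m,$$

$$H(w)=h^{-1}P\{\rho K(T)vv^\top\},\qquad k_w=h^{-1}(1,0)H(w)^{-1}vK(T).\tag{5}$$

Thus $k_w$ is the equivalent kernel, and $P(\rho k_w)=1$. We call the set $\{|T|\le1\}$ the window of $w$.

One symbol will record both the size of a function and the size of its increments. Put $d(w,w')=|u-u'|/h+|\theta-\theta'|/s_0+1/n$. Write $\phi=O_*(s^j)$ if, for one random variable $M=O_P(1)$ and all $w,w'$ with $d(w,w')\le1$,

$$|\phi(w)|\le Ms^j,\qquad |\phi(w)-\phi(w')|\le Ms^j\,d(w,w').\tag{6}$$

The values of $s$ at two such points differ by at most a factor of 2, so these orders multiply in the usual way.

**Theorem 1:** Assume Condition 1 in the appendix, $h\to0$ and $nh^2/\log n\to\infty$. With probability tending to one, (2) has a unique maximizer for every $w$. Define $R$ by

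$$\widehat\eta(u;\theta)-\eta_0(u)=\mathbb P_n(\epsilon k_w)-P(\rho k_wt_w)+R(w).\tag{7}$$

Then $\widehat\eta-\eta_0=O_P(s)$ and $R=O_P(s^2)$, uniformly in $w$. If also $nh^3/\log n\to\infty$, then $\widehat\eta-\eta_0=O_*(s)$ and $R=O_*(s^2)$.

## 4 DISTRIBUTION THEORY: PARAMETRIC PARTS

### 4.1 The Limit Distribution

**Theorem 2:** Assume Conditions 1 and 2 in the appendix, and let

$$nh^6\to0,\qquad nh^3/\log^2n\to\infty.\tag{8}$$

Then, uniformly in $\theta\in\Theta_n$,

$$L(\theta)-L(\theta_0)=\delta^\top\mathbb P_n(\epsilon\psi)-\tfrac12\delta^\top\mathbf Q\delta+o_P(\tau^2).\tag{9}$$

Consequently, with $\mathbf Q^+$ the Moore–Penrose inverse,

$$n^{1/2}(\widehat\theta-\theta_0)=\mathbf Q^+n^{-1/2}\sum_{i=1}^n\epsilon_i\psi_i+o_P(1)\ \xrightarrow{D}\ \text{Normal}(0,\mathbf Q^+).\tag{10}$$

**Remark 1:** The limit (10) is the conclusion of Theorem 5 of CFGW. They leave the generalized inverse unspecified, and the constraint $|\alpha|=1$ selects $\mathbf Q^+$. They also *assume* uniform expansions for $\widehat\eta$ and $\widehat\eta'$, and that $\widehat\eta''$ is stochastically bounded. Theorem 2 assumes nothing about $\widehat\eta$. Remark 3 compares the other regularity conditions.

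### 4.2 The Bandwidth

CFGW state their theorem for $nh^4\to0$ and $nh^2/\log(1/h)\to\infty$, and sketch an extension to $h\asymp n^{-1/5}$. Condition (8) includes that extension, but its lower limit is more restrictive than theirs. The next result explains the difference. It is not used in proving Theorem 2.

**Theorem 3:** Assume Condition 1, $h\to0$ and $nh^2/\log n\to\infty$.

(a) If $\widehat\eta(\cdot;\theta_0)$ is twice differentiable with $\sup|\widehat\eta''|=O_P(1)$ on an open interval in the support of $U$, then $\liminf nh^5>0$.

(b) Let $X$ be uniform on $[-1,1]^2$, $\alpha_0=(1,0)^\top$ and $Y=U+\epsilon$, with $\epsilon$ standard normal and independent of $X$. Use least squares, with no $Z$, with $K$ twice continuously differentiable, and with $\delta_n=o(h)$. Conditions 1 and 2 hold, but if $nh^3\to0$ then $n^{1/2}|\widehat\alpha-\alpha_0|\to\infty$ in probability.

**Remark 2:** By (a), the assumption of CFGW on $\widehat\eta''$ already implies the lower limit in (8). In fact it contradicts $nh^4\to0$, so one of these two hypotheses must be given up.

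- If the assumption on $\widehat\eta''$ is kept and $h\asymp n^{-1/5}$, Theorem 2 applies.
- If it is dropped, Theorem 2 covers all their bandwidths with $nh^3/\log^2n\to\infty$, and (b) shows that the statement is false for those with $nh^3\to0$.

We do not settle the logarithmic gap between these two ranges.

## 5 DISCUSSION

The proof of Theorem 2 needs no derivative of $\widehat\eta$, no Hessian of (3), no preliminary rate for $\widehat\theta$ and no Lagrange multiplier. It cites no uniform convergence theorem for smoothers, and uses neither chaining nor a maximal inequality for U-processes. The saving comes from the order $O_*(s^2)$ of the remainder in (7), which is small enough for a single discretization to suffice.

The individual devices are known. The form of (9) is that of Murphy & van der Vaart (2000), and the passage from (9) to (10) follows Sherman (1993). Inequality (11) below is a form of Nemirovski's inequality; see Dümbgen, van de Geer, Veraar & Wellner (2010). The count of Lipschitz functions is from Kolmogorov & Tikhomirov (1961), and decoupling by a random split is as in Vershynin (2018, Section 6.1).

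The mechanism in Theorem 3(b) is a degenerate quadratic term that dominates at small bandwidths. Cattaneo, Crump & Jansson (2014) studied it for average derivatives. A related quadratic form appears, for a different single-index criterion, in Xu, Jia, Chen & Chen (2026).

We have not treated the one-step estimate of CFGW, their alternative updating rule (12), or their separate result for scalar $X$ at bandwidths smaller than those in (8).

## 6 APPENDIX

### 6.1 Conditions and a Lemma

Let $f_\alpha$ be the density of $\alpha^\top X$, and put $p_\alpha^\zeta(u)=f_\alpha(u)E(\zeta|\alpha^\top X=u)$. The bounds below are required uniformly over $\Theta_n$, for all large $n$.

**Condition 1:**

(i) $q_2(x,y)<0$ for all real $x$ and all possible responses $y$. Also $V>0$, $g'\ne0$, and $V''$ and $g'''$ are continuous.

(ii) $X$ and $Z$ are bounded, $EY^4<\infty$, and $\eta_0$ extends to a twice continuously differentiable function on $\mathbb R$.

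(iii) $K$ is a symmetric Lipschitz density vanishing outside $[-1,1]$.

(iv) $f_\alpha\le C$, and the eigenvalues of $H(w)$ are at least $c$.

**Condition 2:**

(i) $\bar\Lambda$ has a version of bounded variation on $\mathbb R$.

(ii) $\int|p_\alpha^\zeta-p_{\alpha_0}^\zeta|\,du\le C|\alpha-\alpha_0|$ for $\zeta=\rho$ and $\zeta=\rho\psi$.

(iii) $\mathbf Q$ has rank $p+q-1$.

Note that $c\le\rho\le C$, and that every window has probability $O(h)$.

**Remark 3:** Conditions 1(i)–(iii) are used by CFGW, the Lipschitz property through their Lemma A.2. The other conditions make explicit three points that they leave tacit.

*Rank.* Condition 2(iii) says that the information is nonsingular along the constraint $|\alpha|=1$.

*Positivity.* Condition 1(iv) is the uniform version of their positive index density, which their Section 9.1 requires for each $\alpha$ considered. It holds for any $\delta_n\to0$ if each $\alpha^\top D$ is an interval on which $c\le f_\alpha\le C$, because half of every window then lies in that interval. If the lower bound on $f_\alpha$ is available only at $\alpha_0$, it holds for $\delta_n=o(h)$, because $H$ has Lipschitz constant $C/h$.

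*Boundary.* Conditions 2(i)–(ii) replace their two derivatives of the density $f$ of $X$ and of $E(\rho|X)$ and $E(\rho Z|X)$. One bounded derivative suffices if $D$ has a Lipschitz boundary, as a convex body does, and $f_{\alpha_0}\ge c$ on the interval $\alpha_0^\top D$. Indeed, $f(x)E(\zeta|X=x)$ is then bounded and of bounded variation on $\mathbb R^p$ for $\zeta=\rho$ and $\rho\Lambda$. These properties pass to its marginals, to their ratio $\bar\Lambda$, and hence to the case $\zeta=\rho\psi$. A rotation through an angle $\vartheta$ moves a compactly supported function of bounded variation by $O(\vartheta)$ in $L^1$, which gives 2(ii).

A $\nu$-net for a class of functions is a finite set that approximates every member within $\nu$ in supremum norm.

**Lemma A.1:** Let $\zeta=\zeta(X,Z,Y)$ have a finite second moment. Let $\mathcal F$ be a nonrandom class of bounded functions of $(X,Z)$ with a $\nu$-net of size $N$, where $\log(2N)\le n\lambda^2$ and $\lambda\le1$.

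(a) There is a random variable $M$, with $EM$ bounded by a constant depending only on $\zeta$, such that

$$|(\mathbb P_n-P)\zeta f|\le M(\nu+\lambda\|f\|_\infty)\quad\text{for all } f\in\mathcal F.$$

(b) If $E\zeta^4<\infty$ and $E(\zeta^2|X,Z)\le C$, the same holds with $\|f\|_\infty$ replaced by $(Pf^2)^{1/2}+\lambda^{1/2}\|f\|_\infty$.

**Proof:** For any $N$ functions $\phi$,

$$E\max|(\mathbb P_n-P)\phi|\le3\lambda\,(E\max\mathbb P_n\phi^2)^{1/2}.\tag{11}$$

Indeed, symmetrization by random signs costs a factor of 2. Given the data, the signed averages are sub-Gaussian, so their expected maximum modulus is at most $\{2\log(2N)\max\mathbb P_n\phi^2/n\}^{1/2}$.

Scale each nonzero element $f$ of the net to have norm one, in the norm of (a) or (b). In case (a), $E\max\mathbb P_n\zeta^2f^2\le E\zeta^2$. In case (b), $Pf^2\le1$ and $f^2\le1/\lambda$, so (11) applied to $\zeta^2f^2$ gives

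$$E\max\mathbb P_n\zeta^2f^2\le C+3(E\zeta^4)^{1/2}.$$

In either case, (11) applied to $\zeta f$ proves the bound on the net. Passing to the nearest element of the net changes the norm by at most $2\nu$ and the left side by at most $\nu(\mathbb P_n+P)|\zeta|$. ∎

Call a nonrandom family of functions *regular* if it has a bounded Euclidean index set of fixed dimension and is Lipschitz in the index, in supremum norm, with constant at most a fixed power of $n$. A grid gives such a family an $n^{-3}$-net with $\lambda=C\lambda_n$, where $\lambda_n=(\log n/n)^{1/2}$. Differences of its members form another regular family.

Suppose that each member of a regular family vanishes outside a set of probability $O(h)$. Since $\lambda_n=o(h)$ and $\lambda_nh^{1/2}=rh$, Lemma A.1(b) gives

$$|(\mathbb P_n-P)\zeta f|\le M(n^{-3}+rh\|f\|_\infty),\qquad EM\le C.\tag{12}$$

Here $\zeta$ may be any of $1$, $|Y|$, $\epsilon$ and $q_2=q_2(m,Y)$.

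### 6.2 Proof of Theorem 1

We prove the $O_*$ statements, for which we may assume $s_0\le h$. That inequality is used only to bound increments, so reading $O_P$ for $O_*$ proves the first part.

On the window, $|t_w|\le Cs$, $|\partial_ut_w|\le Ch$ and $|\partial_\theta t_w|\le C$. The same holds on any enlarged window $\{|T|\le C\}$. Between $w$ and $w'$, $T$ changes by at most $Cd(w,w')$. Hence $K(T)v$ and $K(T)vv^\top$ satisfy (6) with $j=0$, and $K(T)vt_w$ satisfies it with $j=1$, with constant $M$.

For each such function $\phi$, apply (12) to $\phi$ and to its increments. The term $n^{-3}$ is absorbed by the term $1/n$ in $d$, and we get

$$h^{-1}P\zeta\phi=O_*(s^j),\qquad h^{-1}(\mathbb P_n-P)\zeta\phi=O_*(s^{j+1}).$$

Applied to $(2-|T|)_+$, (12) also gives $\mathbb P_n(1+|Y|)1\{|T|\le1\}=O_P(h)$, uniformly in $w$.

Put $\gamma=(a-\eta_0(u),\,h\{b-\eta_0'(u)\})^\top$, so that the predictor in (2) is $m+t_w+\gamma^\top v$. Write

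$$q_1(m+y,Y)=\epsilon+q_2y+\omega(y).$$

Then $\omega(0)=0$ and $|\omega'(y)|\le C(1+|Y|)|y|$ for bounded $y$, since $q_1$ is affine in $Y$ and twice continuously differentiable. The score equation of (2) is $H_n\gamma=W_n+J(\gamma,w)$, where

$$\begin{aligned}
H_n&=-h^{-1}\mathbb P_n\{q_2K(T)vv^\top\}=H+O_*(s),\\
W_n&=h^{-1}\mathbb P_n\{(\epsilon+q_2t_w)K(T)v\}=W+O_*(s^2),\\
W&=h^{-1}\mathbb P_n\{\epsilon K(T)v\}-h^{-1}P\{\rho t_wK(T)v\}=O_*(s),\\
J(\gamma,w)&=h^{-1}\mathbb P_n\{\omega(t_w+\gamma^\top v)K(T)v\}.
\end{aligned}$$

By Condition 1(iv), $H^{-1}=O_*(1)$ and $H_n^{-1}=H^{-1}+O_*(s)$. For $s\le\bar s\le1$, $|\gamma|,|\gamma'|\le\bar s$ and $d=d(w,w')\le1$, the bound on $\omega'$ gives, with $M=O_P(1)$,

$$\begin{gathered}|J(\gamma,w)|\le M\bar s^2,\qquad |J(\gamma,w)-J(\gamma',w)|\le M\bar s|\gamma-\gamma'|,\\ |J(\gamma,w)-J(\gamma,w')|\le M\bar s^2d.\end{gathered}\tag{13}$$

Take $\bar s=s^{1/2}$. With probability tending to one, for every $w$, the map $\gamma\mapsto H_n^{-1}\{W_n+J(\gamma,w)\}$ is a contraction of the ball $|\gamma|\le s^{1/2}$, with values of order $O_P(s)$. Its fixed point $\widehat\gamma$ is interior to the ball and maximizes (2), by concavity. The maximizers form a convex set with no other point in the ball, so $\widehat\gamma$ is the only one.

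Now use (13) with $\bar s=O_P(s)$. Subtracting the fixed point equations at $w$ and $w'$ gives

$$|\widehat\gamma(w)-\widehat\gamma(w')|\le O_P(s)\,d+O_P(s)\,|\widehat\gamma(w)-\widehat\gamma(w')|.$$

Thus $\widehat\gamma=O_*(s)$, and then $J(\widehat\gamma,w)=O_*(s^2)$ by (13). Therefore $\widehat\gamma=H^{-1}W+O_*(s^2)$, whose first coordinate is (7). ∎

### 6.3 Proof of Theorem 2

All orders are uniform over $\Theta_n$. A prefix $\Delta$ denotes the value at $\theta$ minus the value at $\theta_0$. From (8),

$$\begin{gathered}s_0=o(h),\qquad s_0h=o(n^{-1/2}),\qquad s^2=o(\tau),\\ s(nh)^{-1/4}=o(\tau),\qquad \lambda_nr/h=o(n^{-1/2}).\end{gathered}\tag{14}$$

From now on $w=(\alpha^\top x,\theta)$ with $x\in D$. Write $k_\alpha(x,x')$ for $k_w$ evaluated at $X=x'$. This kernel vanishes unless $|\alpha^\top(x-x')|\le h$, and is bounded by $C/h$. Since $H$ has Lipschitz constant $C/h$, the kernel has Lipschitz constant $C/h^2$ in $(\alpha,x,x')$.

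Put $A_\theta=\eta_0(\alpha^\top x)+\beta^\top z-m(x,z)$. By (7), the error of the fitted predictor is

$$F_\theta=\widehat\eta(\alpha^\top x;\theta)+\beta^\top z-m(x,z)=B_\theta+\xi_\alpha+R_\theta,$$

where

$$B_\theta=A_\theta-P(\rho k_wt_w),\qquad \xi_\alpha=\mathbb P_n(\epsilon k_w),\qquad R_\theta=R(w).$$

The function $B_\theta$ is nonrandom. Its definition and (12) give

$$\|B_\theta\|_\infty\le C(h^2+|\delta|),\qquad \|\xi_\alpha\|_\infty=O_P(r),\qquad \|\Delta\xi\|_\infty=O_P(r\tau/h).\tag{15}$$

Let $\mathcal V_\alpha=\mathbb P_n(\epsilon\xi_\alpha)-\frac12P(\rho\xi_\alpha^2)$. We prove below one statement for each part of $F_\theta$:

$$\Delta L=\mathbb P_n\,\epsilon\Delta(B+\xi)-\tfrac12P\rho\,\Delta\{(B+\xi)^2\}+o_P(\tau^2),\tag{16}$$

$$\Delta B=\delta^\top\psi+\chi_\theta,\qquad \|\chi_\theta\|_\infty\le C|\delta|,\qquad P|\chi_\theta|\le C|\delta|(h+|\delta|),\tag{17}$$

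$$\Delta\mathcal V=o_P(\tau^2).\tag{18}$$

Expanding the square in (16) and using (18) gives

$$\Delta L=\mathbb P_n\epsilon\Delta B-\tfrac12P\rho(\Delta B)^2-P\rho(B_{\theta_0}+\xi_{\alpha_0})\Delta B-P\rho B_\theta\Delta\xi+o_P(\tau^2).$$

We evaluate the four terms by (14), (15) and (17).

1. The family $\chi_\theta$ is regular, so Lemma A.1(b) gives $\mathbb P_n\epsilon\chi_\theta=O_P\{n^{-3}+\lambda_n|\delta|(h+|\delta|)^{1/2}\}$. This is $o_P(\tau^2)$, because $\lambda_nh^{1/2}=o(n^{-1/2})$ and $\lambda_n|\delta|^{1/2}\le\lambda_nn^{1/4}\tau$. The first term is therefore $\delta^\top\mathbb P_n(\epsilon\psi)+o_P(\tau^2)$.
2. Since $P\chi_\theta^2=o(|\delta|^2)$, we have $P\rho(\Delta B)^2=\delta^\top\mathbf Q\delta+o(|\delta|^2)$.
3. The function $B_{\theta_0}+\xi_{\alpha_0}$ depends only on $U$, and $E(\rho\psi|U)=0$. So only $\chi_\theta$ contributes to the third term, which is $O_P\{s_0|\delta|(h+|\delta|)\}=o_P(\tau^2)$.
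4. The fourth term is $O_P\{(h^2+|\delta|)r\tau/h\}=o_P(\tau^2)$.

This proves (9).

Let $\Pi$ be the projection orthogonal to $(\alpha_0^\top,0)^\top$. By (4), $\Pi\psi=\psi$. By Condition 2(iii), $\mathbf Q$ therefore has the same range as $\Pi$, and $y^\top\mathbf Qy\ge c|\Pi y|^2$. With $\delta^*=\mathbf Q^+\mathbb P_n(\epsilon\psi)=O_P(n^{-1/2})$, (9) reads

$$\Delta L=\tfrac12\delta^{*\top}\mathbf Q\delta^*-\tfrac12(\delta-\delta^*)^\top\mathbf Q(\delta-\delta^*)+o_P(\tau^2).$$

Normalizing the $\alpha$-component of $\theta_0+\delta^*$ moves it by $O_P(1/n)$. The resulting point lies in $\Theta_n$ with probability tending to one. Comparing $L$ there with $L(\widehat\theta)$ gives, for $\widehat\delta=\widehat\theta-\theta_0$,

$$|\Pi\widehat\delta-\delta^*|=o_P(n^{-1/2}+|\widehat\delta|).$$

The constraint $|\widehat\alpha|=1$ gives $|\widehat\delta-\Pi\widehat\delta|\le|\widehat\delta|^2/2$. Hence $\widehat\delta=\delta^*+o_P(n^{-1/2})$. As $\epsilon\psi$ has mean zero and covariance $\mathbf Q$, the central limit theorem yields (10).

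**Proof of (16).** Theorem 1 implies

$$\begin{gathered}\|F_\theta\|_\infty=O_P(s),\qquad \|\Delta F\|_\infty=O_P(\tau),\\ \|R_\theta\|_\infty=O_P(s^2),\qquad \|\Delta R\|_\infty=O_P(s\tau).\end{gathered}\tag{19}$$

For the increments, note that $d\le C\tau/s_0$ between $(\alpha_0^\top x,\theta_0)$ and $(\alpha^\top x,\theta)$. If $d\le1$, use (6) at the first of these points. Otherwise $s\le C\tau$, and the bounds on size suffice.

Integrating $q_1(m+y,Y)=\epsilon+q_2y+\omega(y)$ from $F_{\theta_0}$ to $F_\theta$ gives

$$\Delta L=\mathbb P_n\epsilon\Delta F+\tfrac12\mathbb P_nq_2\Delta(F^2)+O_P(s^2\tau).$$

By (19), $\Delta(F^2)-\Delta\{(B+\xi)^2\}=\Delta\{R(2F-R)\}$ is also $O_P(s^2\tau)$, and $s^2\tau=o(\tau^2)$. It therefore suffices to show that

$$(\mathbb P_n-P)\epsilon\Delta R\quad\text{and}\quad(\mathbb P_n-P)q_2\Delta(F^2)\quad\text{are }o_P(\tau^2).$$

By Theorem 1, outside an event of arbitrarily small probability, both $R_\theta/s^2$ and $(F_\theta-A_\theta)/s$ have the form $G(\alpha^\top x)$ for every $\theta$, where

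$$|G|\le C,\qquad |G(u)-G(u')|\le C(|u-u'|/h+1/n).$$

Put $\nu=(nh)^{-1/2}$. Each such $G$ is within $C/n$ of the Lipschitz function $\inf_{u'}\{G(u')+C|u-u'|/h\}$, which we may truncate at $\pm C$. That function is within $C\nu$ of a polygonal path with knots $h\nu$ apart and values in $\nu\mathbb Z$. There are $O(1/\nu)$ starting values and boundedly many choices at each later knot. So there are at most $\exp\{C/(h\nu)\}=\exp(Cn\nu)$ paths. A grid of polynomial size takes care of $\alpha$ and of the bounded regular family $A_\theta/s$.

Consequently $\Delta R/s^2$ and $\Delta(F^2)/s^2$ lie in a nonrandom class having a $C\nu$-net with $\lambda=C\nu^{1/2}$. Their supremum norms are $O_P(\tau/s)$, by (19). Lemma A.1(a) now bounds both quantities by $O_P(s^2\nu+s\nu^{1/2}\tau)$, which is $o_P(\tau^2)$ by (14).

**Proof of (17).** Define $(\mathcal S_\alpha\phi)(x)=P\{\rho k_\alpha(x,X)\phi\}$. Write $t_w=A_\theta-\kappa_w$, where

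$$\kappa_w=\eta_0(\alpha^\top X)-\eta_0(u)-\eta_0'(u)(\alpha^\top X-u).$$

Then $B_\theta=A_\theta-\mathcal S_\alpha A_\theta+P(\rho k_w\kappa_w)$.

Where $|T|\le C$, $\kappa_w$ is $O(h^2)$ and its gradient in $(u,\alpha)$ is $O(h)$. Hence $\Delta P(\rho k_w\kappa_w)=O(h|\delta|)$. This follows from the Lipschitz bound on $k$ if $|\delta|\le h$, and from the bound $O(h^2)$ otherwise. Also $A_\theta=\delta^\top\Lambda+O(|\delta|^2)$ and $\Lambda=\psi+\bar\Lambda(U)$. Therefore

$$\chi_\theta=\delta^\top\{\bar\Lambda(U)-\mathcal S_\alpha\bar\Lambda(U)-\mathcal S_\alpha\psi\}+O(h|\delta|+|\delta|^2).$$

The expression in braces is bounded, which gives the first bound in (17).

Since $\mathcal S_\alpha1=1$, the difference $\bar\Lambda(U)-\mathcal S_\alpha\bar\Lambda(U)$ is at most $C$ times the variation of $\bar\Lambda$ within distance $C(h+|\delta|)$ of $U$. By Fubini's theorem and Condition 2(i), its mean modulus is at most $C(h+|\delta|)$. Likewise $P|\mathcal S_\alpha\psi|\le C\int|p_\alpha^{\rho\psi}|\le C|\delta|$, by Condition 2(ii) and $p_{\alpha_0}^{\rho\psi}=0$. This gives the second bound.

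**Proof of (18).** We have $\mathcal V_\alpha=n^{-2}\sum_{i,j}c_\alpha(X_i,X_j)\epsilon_i\epsilon_j$, where

$$c_\alpha(x,x')=k_\alpha(x,x')-\tfrac12P\{\rho k_\alpha(X,x)k_\alpha(X,x')\}.$$

This kernel vanishes unless $|\alpha^\top(x-x')|\le2h$, and has Lipschitz constant $C/h^2$.

*Terms with $i\ne j$.* For a uniformly random subset $I$ of $\{1,\dots,n\}$, we have $\sum_{i\ne j}=4E_I\sum_{i\in I,j\notin I}$. For fixed $I$, the observations indexed by $j$ may be replaced by those of an independent sample, marked with primes. Restoring the omitted pairs $(i,j)$ adds terms with mean zero given the retained observations. By Jensen's inequality,

$$E\sup_\theta\frac1{n^2\tau}\Big|\sum_{i\ne j}\Delta c(X_i,X_j)\epsilon_i\epsilon_j\Big|\le4E\sup_\theta|\mathbb P_n\epsilon G_\theta|,$$

where $G_\theta(x)=(n\tau)^{-1}\sum_j\Delta c(x,X_j')\epsilon_j'$.

By (12), $E\sup_\theta\|G_\theta\|_\infty\le Cr/h$. Given the primed sample, a grid of polynomial size provides a net for the $G_\theta$ of radius $n^{-3}\mathbb P_n'|\epsilon|$. Lemma A.1(a), applied conditionally, bounds the right side by $C(n^{-3}+\lambda_nr/h)=o(n^{-1/2})$. So these terms contribute $o_P(\tau^2)$.

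*Terms with $i=j$.* These contribute $n^{-1}\mathbb P_n\{\epsilon^2\Delta c(X,X)\}$. By Lemma A.1(a) with $\zeta=\epsilon^2$, replacing $\mathbb P_n$ by $P$ costs $O_P\{n^{-4}+\lambda_n|\delta|/(nh^2)\}=o_P(\tau^2)$.

For the mean, write $p_\alpha=p_\alpha^\rho$. From (5),

$$P\{\rho c_\alpha(X,X)\}=h^{-1}\int p_\alpha(u)\Gamma_\alpha(u)\,du,\qquad \Gamma_\alpha=\big[K(0)H^{-1}-\tfrac12H^{-1}H_2H^{-1}\big]_{11},$$

where $H_2$ is $H$ with $K^2$ in place of $K$. The function $\Gamma_\alpha$ is bounded. Where both $p_\alpha$ and $p_{\alpha_0}$ are positive,

$$|\Delta\Gamma(u)|\le C\int_{-1}^1|\Delta p(u+hy)|\,dy.$$

Where one of them vanishes, $|\Delta(p\Gamma)|\le C|\Delta p|$. Hence, by Condition 2(ii),

$$|P\{\rho\Delta c(X,X)\}|\le Ch^{-1}\int|\Delta p|\le C|\delta|/h.\tag{20}$$

Since $|\delta|/(nh)=o(\tau^2)$, this proves (18) and completes the proof of Theorem 2. ∎

### 6.4 Proof of Theorem 3

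(a) Suppose that $nh^5\to0$ along a subsequence. Along it, Theorem 1 gives

$$\widehat\eta(u;\theta_0)=\eta_0(u)+\mathbb P_n(\epsilon k_w)+o_P\{(nh)^{-1/2}\}.$$

Take the second difference at $u-3h$, $u$ and $u+3h$. The three windows are disjoint. Each kernel has $P(\rho k_w^2)\asymp1/h$, the lower bound following from $P(\rho k_w)=1$ and the Cauchy–Schwarz inequality. So the second difference of the noise term has standard deviation of exact order $(nh)^{-1/2}$. It is asymptotically normal, since its fourth-moment Lyapunov ratio is $O\{1/(nh^2)\}$. But the second differences of $\widehat\eta$ and $\eta_0$ are $O_P(h^2)=o_P\{(nh)^{-1/2}\}$, a contradiction.

(b) The conditions hold by Remark 3, with $\mathbf Q=\operatorname{diag}(0,1/3)$. Put $\alpha=(\cos\vartheta,\sin\vartheta)^\top$, and let a dot denote $d/d\vartheta$. Let $\mathbf S$ be the local linear smoother matrix for the indices $\alpha^\top X_i$, and put $\mathbf G=\mathbf S+\mathbf S^\top-\mathbf S^\top\mathbf S$. Let $\mathbf x$ list the second coordinates of the $X_i$, and $\boldsymbol\epsilon$ the errors. Since $\mathbf S$ reproduces the index, the residual sum of squares is

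$$\mathrm{RSS}(\vartheta)=\mathbf y^\top(\mathbf I-\mathbf G)\mathbf y,\qquad \mathbf y=\boldsymbol\epsilon-\mathbf x\tan\vartheta.$$

For $j=0,1,2$, the $j$th derivative of $\mathbf G$ has entries of order $O_P(n^{-1}h^{-1-j})$, with $O_P(nh)$ nonzero entries in each row. So its operator norm is $O_P(h^{-j})$ and its Frobenius norm is $O_P(h^{-j-1/2})$, uniformly in $\vartheta$. Apply (12) to $H_n$, to the averages that form $\mathbf S^\top\mathbf S$, and to their first derivatives. This gives, uniformly,

$$n\dot{\mathbf G}_{ij}=\dot c_\alpha(X_i,X_j)+\dot c_\alpha(X_j,X_i)+O_P(r/h^2).\tag{21}$$

For this design the argument for (20) applies to any two directions in $\Theta_n$, so $P\dot c_\alpha(X,X)=O(1/h)$. By (21) and Lemma A.1(a),

$$\operatorname{tr}\dot{\mathbf G}=O_P(1/h+r/h^2)=o_P(h^{-3/2}),$$

uniformly in $\vartheta$. At $\vartheta=0$, for $|U_i|\le1/2$, the main term of (21) equals

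$$2h^{-2}(2K-K*K)'\{(U_j-U_i)/h\}\,(\mathbf x_j-\mathbf x_i).$$

The function $2K-K*K$ has compact support and integral one, so its derivative is not identically zero. With probability tending to one, at least $cn^2h$ entries of $\dot{\mathbf G}(0)$ therefore exceed $c/(nh^2)$ in modulus. Its squared Frobenius norm is then at least $ch^{-3}$.

Now condition on the design and put $\Xi(\vartheta)=\boldsymbol\epsilon^\top\dot{\mathbf G}\boldsymbol\epsilon-\operatorname{tr}\dot{\mathbf G}$. The Gaussian quadratic form $\Xi(0)$ has standard deviation of exact order $h^{-3/2}$. Its matrix has operator norm $O_P(1/h)$, which is of smaller order, so $\Xi(0)$ is asymptotically normal after standardization.

Fix $M_0$ and consider $|\vartheta|\le M_0n^{-1/2}$. Bound each increment by the integral of the modulus of its derivative, and use conditional second moments. The norm bounds above then give, uniformly,

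$$\Xi(\vartheta)-\Xi(0)=O_P(n^{-1/2}h^{-5/2})=o_P(h^{-3/2}),$$

$$\mathbf x^\top(\mathbf I-\mathbf G)\boldsymbol\epsilon=O_P(n^{1/2}),\qquad \mathbf x^\top\dot{\mathbf G}\boldsymbol\epsilon=O_P(n^{1/2}/h).$$

Also $\mathbf x^\top(\mathbf I-\mathbf G)\mathbf x=O_P(n)$ and $\mathbf x^\top\dot{\mathbf G}\mathbf x=O_P(n/h)$. Since $nh^3\to0$ means $n^{1/2}=o(h^{-3/2})$,

$$\frac{d\,\mathrm{RSS}}{d\vartheta}=-\mathbf y^\top\dot{\mathbf G}\mathbf y-2\sec^2\vartheta\;\mathbf x^\top(\mathbf I-\mathbf G)\mathbf y=-\Xi(0)+o_P(h^{-3/2}),$$

uniformly on this interval. With probability tending to one, the derivative has no zero there. The interval is interior to $\Theta_n$ for large $n$, so it contains no minimizer of RSS. As $M_0$ was arbitrary, (b) follows. ∎
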